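\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}^{D-1}}
\newcommand{\GDd}{\mathrm{G}(D,d)}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of $l_p$-Recovery of the Most Significant Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
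\maketitle

\begin{abstract}
Consider $N$ points drawn from a mixture of uniform distributions on the unit spheres of several $d$-dimensional subspaces of $\reals^D$ and on the unit sphere of $\reals^D$ itself. Lerman and Zhang proved that if one subspace outweighs all the other subspaces together, then for $0<p\leq 1$ it minimizes the sum of the $p$th powers of the distances to the points, except with exponentially small probability. We give a short proof of this theorem. The expected energy is a weighted sum of distances in a metric on the Grassmannian, and we bound the sampling error by a small multiple of the same metric. One inequality then treats all competing subspaces, with no derivatives, no nets and no distinction between $p=1$ and $p<1$. The resulting constants are explicit and do not depend on the number or the positions of the subspaces. For fixed weights, a sample of order $d^pD\log(2d)$ suffices.
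\end{abstract}

\section{Introduction}

Principal component analysis fits a subspace by least squares, and outliers can pull the fit far from the structure one is looking for. A natural remedy is to lower the exponent. Given a data set $\X\subset\reals^D$ and $p>0$, one then minimizes the energy
\begin{equation}\label{eq:energy}
e_{l_p}(\X,L)=\sum_{\bx\in\X}\dist(\bx,L)^p
\end{equation}
over the $d$-dimensional linear subspaces $L$ of $\reals^D$.

The main theorem of Lerman and Zhang \cite[Theorem 1.1]{LZ} concerns data drawn from subspaces $L_1^*,\dots,L_K^*$ with weights $\alpha_1,\dots,\alpha_K$, mixed with any fraction $\alpha_0<1$ of uniform outliers. They call $L_1^*$ the \emph{most significant subspace} when
\begin{equation}\label{eq:beta}
\beta:=\alpha_1-\sum_{i=2}^K\alpha_i>0,
\end{equation}
and they show that for $0<p\leq1$ it minimizes \eqref{eq:energy} with probability exponentially close to $1$. We give a short and self-contained proof of this theorem, with better dependence on the dimensions.

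\subsection{The Most Significant Subspace as a Weighted Median}

In any metric space, a point that carries more than half of the total weight is the weighted median. Indeed, moving a distance $\rho$ away from it costs $\alpha_1\rho$ and saves at most $\sum_{i\geq2}\alpha_i\rho$. Up to an additive constant, the expectation of \eqref{eq:energy} is a weighted sum of distances in a suitable metric on subspaces. So in expectation $L_1^*$ beats every $L$ by a margin of at least $\beta\rho(L_1^*,L)$ per point.

This margin vanishes as $L$ approaches $L_1^*$, so a uniform law of large numbers for the energy gives only approximate recovery. To obtain exact recovery we show that the sampling error vanishes at the same rate. It is at most a small multiple of $\rho(L_1^*,L)$, for all $L$ at once.

\subsection{Background and Related Work}

The proof in \cite[\S3.4]{LZ} has three parts. The first bounds from below the derivative of the energy along geodesics leaving $L_1^*$. It treats $p=1$ and $p<1$ separately and uses a net of the orthogonal group. The second controls the change of this derivative in a small ball. It splits the data in three and uses second derivatives and the measure of a thin neighborhood of $L_1^*$, through which the constants come to depend on the separation of the subspaces. The third covers the rest of the Grassmannian by another net, and compares the expected energy with the geodesic distance by means of Karamata's inequality and estimates of the gamma function.

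We keep one idea from that proof. Lemma 3.3 of \cite{LZ} amounts to the triangle inequality for our metric $\rho$, and it is used there, as here, to obtain the margin in expectation. We prove it anew from a matrix identity. None of the other ingredients is needed.

We know of no other proof of the full theorem; see \cite{LM} for a survey of the area. The closest later work deals with hyperplanes and $p=1$. In that case Tsakiris and Vidal \cite{TV17} interpreted the minimizer of the expected energy as a weighted median, and proved recovery from finite data for sufficiently separated hyperplanes of which one is sufficiently dominant. Ding et al.\ \cite{Ding} gave geometric and probabilistic conditions for the same problem. For general $d$ and $p=1$, Maunu, Zhang and Lerman \cite{MZL} analyzed the energy in a neighborhood of the underlying subspace.

Our tools have classical origins. The median argument above is the majority theorem of location theory \cite{Witzgall}. For $p=1$, the metric $\rho$ is a unitarily invariant norm of the sines of the principal angles, and such metrics are well known \cite{SS,QZL}. Identity \eqref{eq:gauss} below is the usual Gaussian embedding of Euclidean space into $L^p$. Lemma~\ref{lem:increment} is an inequality of Koksma's type \cite{KN}; Tsakiris and Vidal \cite{TV18} used discrepancy bounds in a similar spirit to pass from a continuous to a discrete $l_1$ problem. Lemma~\ref{lem:vc} is a form of the Vapnik--Chervonenkis inequality \cite{VC}, whose standard proof we include. Our contribution is to combine these tools into an error bound that is proportional to the margin.

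\subsection{Basic Conventions and Notation}

Throughout, $1\leq d<D$ and $0<p\leq1$. The Grassmannian $\GDd$ consists of the $d$-dimensional linear subspaces of $\reals^D$. For $L\in\GDd$, the $D\times D$ matrices $P_L$ and $P_L^\perp$ are the orthogonal projections onto $L$ and $L^\perp$, and $\mu_L$ is the uniform probability measure on $L\cap\sph$. A minimizer of \eqref{eq:energy} over $\GDd$ is a \emph{global $l_p$ subspace}. Data points are counted with multiplicity, $\|\cdot\|$ is the Euclidean norm, and $I_A$ is the indicator of a set $A$.

\subsection{Setting of This Paper}

Fix $L_1^*,\dots,L_K^*\in\GDd$ and nonnegative weights $\alpha_0,\dots,\alpha_K$ with sum $1$. Let $\mu_0$ be the uniform probability measure on $\sph$. Following \cite{LZ}, we call
\[
\mu=\alpha_0\mu_0+\sum_{i=1}^K\alpha_i\mu_{L_i^*}
\]
a \emph{spherically uniform HLM (hybrid linear modeling) measure}. The quantity $\beta$ in \eqref{eq:beta} equals $\alpha_0+2\alpha_1-1$, so it depends only on $\alpha_0$ and $\alpha_1$.

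\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $\mu$ be a spherically uniform HLM measure satisfying \eqref{eq:beta}, let $\X$ consist of $N$ independent samples from $\mu$, and let $0<p\leq1$. Then $L_1^*$ is the unique global $l_p$ subspace of $\X$ with probability at least $1-C'\exp(-N/C)$, where
\begin{equation}\label{eq:constants}
C=\frac{1024\,d^p}{\beta^2}
\qquad\text{and}\qquad
C'=2\left(\frac{6144\,d^p}{\beta^2}\right)^{3(D+1)}.
\end{equation}
In particular, for fixed $\alpha_0$ and $\alpha_1$,
\begin{equation}\label{eq:LZ}
C=O\big(d^{\max(13p,2)}D^{3p}\big)
\quad\text{and}\quad
C'=O\big(d^{d(d+1)/2}+d^{6.5d(D-d)}D^{1.5d(D-d)}\big).
\end{equation}
\end{theorem}

The bounds \eqref{eq:LZ} are those of \cite[Theorem 1.1]{LZ}, so Theorem~\ref{thm:main} contains that result. The constants there may also depend on $K$ and on the distances from $L_1^*$ to the other subspaces, whereas those in \eqref{eq:constants} do not. For fixed weights and a fixed failure probability, \eqref{eq:constants} asks for a sample of order $d^pD\log(2d)$. The corresponding order in \cite{LZ} is $d^{\max(13p,2)+1}D^{3p}\max(D-d,d+1)\log D$.

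\subsection{Additional Results and Structure of the Paper}

In \S\ref{sec:additional} we state a deterministic inequality that implies Theorem~\ref{thm:main}. Both results are derived in \S\ref{sec:proofs} from three lemmata, which are proved in the appendix. In \S\ref{sec:discussion} we apply the inequality to noisy data and comment on the scope of the method.

\section{Additional Theory: A Deterministic Condition for Recovery}\label{sec:additional}

For $F,G\in\GDd$ define
\[
\rho(F,G)=\int\dist(\bx,G)^p\di\mu_F(\bx),
\]
which is positive exactly when $F\neq G$. By a \emph{halfspace} we mean a set $\{\bx:\bw^T\bx>c\}$ with $\bw\in\reals^D$ and $c\in\reals$, where $\bw=\mathbf{0}$ is allowed. Let $\cA$ be the family of intersections of three halfspaces. The \emph{discrepancy} of a data set with empirical measure $\mu_N$ is
\[
\Delta=\sup_{A\in\cA}|\mu_N(A)-\mu(A)|.
\]

\begin{theorem}\label{thm:det}
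Let $\mu$ be a spherically uniform HLM measure and let $\X$ consist of any $N$ points of $\sph$. For all $0<p\leq1$ and $L\in\GDd$,
\begin{equation}\label{eq:det}
\frac{e_{l_p}(\X,L)-e_{l_p}(\X,L_1^*)}{N}\geq\big(\beta-16\,d^{p/2}\Delta\big)\,\rho(L_1^*,L).
\end{equation}
In particular, if $\Delta<\beta/(16\,d^{p/2})$, then $L_1^*$ is the unique global $l_p$ subspace.
\end{theorem}

\section{Verification of Theory}\label{sec:proofs}

\subsection{Preliminaries}

\subsubsection{Gaussian Notation}

Let $\bg=(g_1,\dots,g_D)^T$ be a standard Gaussian vector and let $m_k=\E(g_1^2+\dots+g_k^2)^{p/2}$. By rotation invariance,
\begin{equation}\label{eq:gauss}
\E|\bg^T\bx|^p=m_1\|\bx\|^p\qquad\text{for all }\bx\in\reals^D.
\end{equation}
Jensen's inequality gives $m_d\leq d^{p/2}$. The density of $|g_1|$ is less than $1$, so
$m_1\geq\int_0^1\Pr(|g_1|>s^{1/p})\di s\geq\int_0^1(1-s)\di s=1/2$. Hence
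\begin{equation}\label{eq:ratio}
m_d/m_1\leq2d^{p/2}.
\end{equation}

\subsubsection{Auxiliary Lemmata}

\begin{lemma}\label{lem:metric}
The function $\rho$ is a metric on $\GDd$, and $\E\|(P_F-P_G)\bg\|^p\leq2m_d\,\rho(F,G)$ for all $F,G\in\GDd$.
\end{lemma}

\begin{lemma}\label{lem:increment}
For any data set on $\sph$ and all $\bu,\bv\in\reals^D$,
\[
\left|\int\big(|\bu^T\bx|^p-|\bv^T\bx|^p\big)\di(\mu_N-\mu)(\bx)\right|\leq4\Delta\,\|\bu-\bv\|^p.
\]
\end{lemma}

\begin{lemma}\label{lem:vc}
For $N$ independent samples from $\mu$ and $0<t\leq1$,
\[
\Pr(\Delta\geq t)\leq2\,(24/t^2)^{3(D+1)}\exp(-Nt^2/4).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:det}: Margin and Error in the Same Metric}

Put $h(\bx)=\dist(\bx,L)^p-\dist(\bx,L_1^*)^p$, so that the left side of \eqref{eq:det} is $\int h\di\mu_N$. Rotation invariance gives $\int h\di\mu_0=0$. Since $\rho$ is a metric,
\begin{equation}\label{eq:margin}
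\int h\di\mu=\alpha_1\rho(L_1^*,L)+\sum_{i=2}^K\alpha_i\big(\rho(L_i^*,L)-\rho(L_i^*,L_1^*)\big)\geq\beta\,\rho(L_1^*,L).
\end{equation}

Next, let $\bu=P_L^\perp\bg$ and $\bv=P_{L_1^*}^\perp\bg$, with the same $\bg$ in both. By \eqref{eq:gauss},
\[
m_1h(\bx)=\E\big(|\bu^T\bx|^p-|\bv^T\bx|^p\big).
\]
We apply Lemma~\ref{lem:increment} for each value of $\bg$ and take the expectation. As $\bu-\bv=(P_{L_1^*}-P_L)\bg$, Lemma~\ref{lem:metric} and \eqref{eq:ratio} then give
\begin{equation}\label{eq:error}
\left|\int h\di(\mu_N-\mu)\right|
\leq\frac{4\Delta}{m_1}\,\E\|(P_{L_1^*}-P_L)\bg\|^p
\leq16\,d^{p/2}\Delta\,\rho(L_1^*,L).
\end{equation}
Together, \eqref{eq:margin} and \eqref{eq:error} prove \eqref{eq:det}. \qed

\subsection{Proof of Theorem~\ref{thm:main}: From Discrepancy to Probability}

Take $t=\beta/(16\,d^{p/2})$. By Theorem~\ref{thm:det}, $L_1^*$ is the unique global $l_p$ subspace whenever $\Delta<t$. By Lemma~\ref{lem:vc}, $\Pr(\Delta\geq t)\leq C'\exp(-N/C)$ with the constants \eqref{eq:constants}.

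It remains to check \eqref{eq:LZ}. The bound on $C$ is clear. For $C'$, note that $d(D-d)\geq D-1$. If $d\geq2$, then $D\geq3$ and so $3(D+1)\leq6(D-1)$. Thus $d^{3p(D+1)}\leq d^{6d(D-d)}$ for every $d\geq1$. The remaining factor $2(6144/\beta^2)^{3(D+1)}$ is exponential in $D$ and is therefore $O(D^{1.5(D-1)})$. \qed

\section{Discussion}\label{sec:discussion}

The sample enters the proof only through the number $\Delta$, which does not depend on $p$. The event used in Theorem~\ref{thm:main} therefore gives recovery for all exponents in $(0,p]$ simultaneously. We end with one more consequence of \eqref{eq:det} and a comment on its limits.

\subsection{Near Recovery with Noise}

Suppose that $\beta>0$ and that $\X=\{\bx_j\}_{j=1}^N\subset\sph$ satisfies $\Delta\leq\beta/(32\,d^{p/2})$. Replace the $\bx_j$ by arbitrary points $\by_j$ with $\sum_j\|\by_j-\bx_j\|^p\leq N\epsilon^p$. The energy of each subspace changes by at most $N\epsilon^p$. By \eqref{eq:det}, every global $l_p$ subspace $\hat L$ of the new data satisfies $\rho(L_1^*,\hat L)\leq4\epsilon^p/\beta$.

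Let $\theta_1,\dots,\theta_d$ be the principal angles between $L_1^*$ and $\hat L$. Formula \eqref{eq:angles} below and the concavity of $s^{p/2}$ give $\rho(L_1^*,\hat L)\geq(\sum_i\sin^2\theta_i)^{p/2}\,\E|z_1|^p$, where $\E|z_1|^p=m_1/m_d$. Using \eqref{eq:ratio} we obtain
\[
\Big(\sum_{i=1}^d\theta_i^2\Big)^{1/2}\leq\frac{\pi}{2}\sqrt d\,\Big(\frac{8}{\beta}\Big)^{1/p}\epsilon.
\]
This radius has the same order in $d$, $\beta$ and $\epsilon$ as the one in \cite[Theorem 1.2]{LZ} for $p\leq1$.

\subsection{$p\leq1$ Versus $p>1$}

The assumption $p\leq1$ is essential in two places: the subadditivity of $\|\cdot\|^p$ in Lemma~\ref{lem:metric} and the concavity of $s^p$ in Lemma~\ref{lem:increment}. The results of \cite{LZ} for $p>1$, in particular the generic failure of recovery when $K>1$, are separate statements that we do not treat. Like the original theorem, ours concerns the global minimizer and says nothing about how to compute it.

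\appendix
\section{Supplementary Details}

\subsection{Proof of Lemma~\ref{lem:metric}}

Let the columns of $\bU,\bV\in\reals^{D\times d}$ be orthonormal bases of $F$ and $G$, and let $\cos\theta_1,\dots,\cos\theta_d$ be the singular values of the square matrix $\bV^T\bU$. For $\bz$ uniform on $\mathbb{S}^{d-1}$,
\begin{equation}\label{eq:angles}
\rho(F,G)=\E\big(1-\|\bV^T\bU\bz\|^2\big)^{p/2}=\E\Big(\sum_{i=1}^dz_i^2\sin^2\theta_i\Big)^{p/2}.
\end{equation}
Exchanging $F$ and $G$ transposes $\bV^T\bU$, so $\rho$ is symmetric.

For a $D\times D$ matrix $\bA$ put $\phi(\bA)=\E\|\bA\bg\|^p$. Since $p\leq1$, we have $\phi(\bA\pm\bB)\leq\phi(\bA)+\phi(\bB)$. If $\tilde\bg$ is an independent copy of $\bg$, then \eqref{eq:gauss} gives $m_1\phi(\bA)=\E|\tilde\bg^T\bA\bg|^p$, and thus $\phi(\bA^T)=\phi(\bA)$. Multiplying by an orthogonal projection on the left cannot increase $\phi$. By transposition, the same holds on the right. Finally, the direction of $P_F\bg$ has law $\mu_F$ and is independent of its length, so
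\[
\phi(P_G^\perp P_F)=m_d\,\rho(F,G).
\]
For $F,G,H\in\GDd$ we now apply $\phi$ to the identities
\[
P_H^\perp P_F=P_H^\perp(P_G^\perp P_F)+(P_H^\perp P_G)P_F,
\qquad
P_F-P_G=P_G^\perp P_F-(P_F^\perp P_G)^T.
\]
The first gives $\rho(F,H)\leq\rho(F,G)+\rho(G,H)$. The second gives $\phi(P_F-P_G)\leq2m_d\,\rho(F,G)$. \qed

\subsection{Proof of Lemma~\ref{lem:increment}}

The case $\bu=\bv$ is trivial, so by homogeneity we may assume that $\bw=\bu-\bv$ is a unit vector. The function $f(\bx)=|\bu^T\bx|^p-|\bv^T\bx|^p$ vanishes where $\bw^T\bx=0$. Elsewhere
\[
f(\bx)=|\bw^T\bx|^p\;k\!\left(\frac{\bv^T\bx}{\bw^T\bx}\right),
\qquad\text{where }k(s)=|s+1|^p-|s|^p.
\]
The continuous function $k$ is nonpositive on $(-\infty,-1/2]$ and increases from $0$ to $1$ on $[-1/2,0]$. It is nonincreasing on $[0,\infty)$ because $s^p$ is concave. So $k\leq1$, and for $0<t<1$ the set $\{k>t\}$ is an interval $(a_t,b_t)$. For $0<r,t<1$ define
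\[
A_{r,t}=\big\{\bx:\ \bw^T\bx>r^{1/p},\quad a_t\,\bw^T\bx<\bv^T\bx<b_t\,\bw^T\bx\big\}\in\cA,
\]
omitting the last inequality if $b_t=\infty$.

Let $f_{\bu,\bv}$ equal $f$ where both $f$ and $\bw^T\bx$ are positive, and $0$ elsewhere. A point $\bx$ lies in $A_{r,t}$ exactly when $\bw^T\bx>0$, $r<(\bw^T\bx)^p$ and $t<k(\bv^T\bx/\bw^T\bx)$. On $\sph$ both upper bounds are at most $1$, and therefore
\[
f_{\bu,\bv}(\bx)=\int_0^1\!\!\int_0^1I_{A_{r,t}}(\bx)\di r\di t\qquad\text{for }\bx\in\sph.
\]
By Fubini's theorem, $|\int f_{\bu,\bv}\di(\mu_N-\mu)|\leq\Delta$. This bound applies to each of the four terms in
\[
f=f_{\bu,\bv}+f_{-\bu,-\bv}-f_{\bv,\bu}-f_{-\bv,-\bu},
\]
which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:vc}}

We use the classical fact that halfspaces cut out at most $\sum_{j=0}^{D+1}\binom nj$ different subsets of any $n$ points of $\reals^D$ (see \cite{Cover} or \cite[Chapter 13]{DGL}). For $0<\tau\leq1$ this sum is at most $\tau^{-(D+1)}(1+\tau)^n$. Hence $\cA$ cuts out at most $S=\tau^{-3(D+1)}e^{6\tau N}$ subsets of any $2N$ points.

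Let $\bx_1',\dots,\bx_N'$ be an independent copy of the sample $\bx_1,\dots,\bx_N$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Jensen's inequality and the exchangeability of $\bx_j$ and $\bx_j'$ give
\[
\E\,e^{tN\Delta}\leq\E\sup_{A\in\cA}\exp\bigg(t\,\Big|\sum_{j=1}^N\sigma_j\big(I_A(\bx_j)-I_A(\bx_j')\big)\Big|\bigg).
\]
(The suprema are measurable, as they may be restricted to halfspaces with rational parameters.) Given the $2N$ points, the supremum involves at most $S$ different terms, and each has expectation at most $2(\cosh t)^N\leq2e^{Nt^2/2}$ over the signs. By Markov's inequality,
\[
\Pr(\Delta\geq t)\leq e^{-Nt^2}\,\E\,e^{tN\Delta}\leq2Se^{-Nt^2/2}.
\]
Choosing $\tau=t^2/24$ completes the proof. \qed

\end{document}
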